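# Fixed points and iterative methods for Lipschitz k-pseudo-contractive mappings with k > 1 in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $L$-Lipschitz mappings of a real Hilbert space that satisfy the Browder–Petryshyn inequality with a constant $k>1$. Put $\Lambda=((k-1)L^2-(k+1))/(2L)$. The usual resolvent and continuation arguments require $\Lambda<1$. We show that, under a condition at infinity, this is not the true limit.

For bounded perturbations of $\nu I$, $\nu<1$, defined on the whole space, there is a universal constant $\Lambda_*\in[5/4,33)$ such that fixed points always exist if $\Lambda<\Lambda_*$, while counterexamples exist whenever $\Lambda>\Lambda_*$. We also pass the value $1$ for mappings of the whole space that are pseudo-contractive at infinity ($\Lambda\le25/24$), and for self-mappings of bounded convex bodies, by a margin that depends on the body. In each case an implicit viscosity method converges strongly if a fixed point exists. In the two whole-space cases, with $\Lambda\le53/45$ and $\Lambda\le25/24$ respectively, we give an explicit method with a polynomial evaluation bound independent of the dimension.

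**Key Words:** Fixed point, pseudo-contractive mapping, cohypomonotone operator, bi-Lipschitz embedding, strong convergence.

**Mathematics Subject Classification:** 47H09, 47H10, 47J25, 65J15.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $Fix(T)$ is the fixed point set of $T:C\to C$. We call $T$ *$k$-pseudo-contractive* if

$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2\quad\text{for all }x,y\in C.\tag{1.1}$$

The case $k<1$ gives the strict pseudo-contractions of Browder and Petryshyn [6], and $k=1$ gives the pseudo-contractions.

For $k<1$, Marino and Xu [14] obtained strong convergence by a projection method. Yao, Liou and Kang [19] obtained it, when $Fix(T)\ne\emptyset$, for the scheme

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nTx_n,\tag{1.2}$$

where $f$ is a contraction. Their proof uses three facts: $T$ has Lipschitz constant $(1+k)/(1-k)$, the set $Fix(T)$ is closed and convex, and the path $x_t=tf(x_t)+(1-t)Tx_t$ converges. We ask how far such conclusions extend when $k>1$.

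For $k>1$ and $L\ge1$, let $\mathcal P(k,L)$ be the class of $L$-Lipschitz mappings that satisfy (1.1). Put

$$L_k=\frac{k+1}{k-1},\qquad \Lambda=\Lambda(k,L)=\frac{(k-1)L^2-(k+1)}{2L}.$$

The number $\Lambda$ increases with $L$ and equals $1$ at $L=L_k$. Inequality (1.1) makes $\lambda I-T$ injective for $1<\lambda<L_k$. The contraction principle solves $\lambda x-Tx=(\lambda-1)u$, $u\in C$, for $\lambda>L$. These two ranges of $\lambda$ overlap exactly when $\Lambda<1$.

The same barrier is known in optimization. With $A=I-T$ and $\rho=(k-1)/2$, inequality (1.1) says that $A$ is *$\rho$-cohypomonotone*:

$$\langle Ax-Ay,x-y\rangle\ge-\rho\|Ax-Ay\|^2.\tag{1.3}$$

The proximal theory of such operators [2, 8] assumes maximality, which amounts to assuming that the resolvent equation is solvable; see [3] for recent surjectivity results under other hypotheses. For $\ell$-Lipschitz $A$, Lee and Kim [12] gave an explicit method for $\rho\ell<1/2$. Alacaoglu, Kim and Wright [1] reached $\rho\ell<1$, and they record the conjecture that first-order methods cannot go further. The homotopy theorem of [7] needs a uniform inverse bound along the whole homotopy, and this can fail once $\Lambda\ge1$.

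Without a further hypothesis the barrier is real (Remark 3.1). The purpose of this paper is to show that it can be crossed under conditions at infinity or on the boundary, and to identify what replaces it. Call $D$ a *distortion bound* for a mapping $V$ if, for some $m>0$,

$$m\|x-y\|\le\|Vx-Vy\|\le mD\|x-y\|\quad\text{for all }x,y.$$

Let $D_*$ be the infimum of the distortion bounds of all non-surjective self-mappings $V$ of Hilbert spaces such that $V-I$ has bounded range. Set

$$\Lambda_*=\tfrac12\,(D_*+1/D_*).$$

We prove that $5/4\le\Lambda_*<33$. We then show that, for every $k>1$, the curve $\Lambda(k,L)=\Lambda_*$ is the threshold for the existence of fixed points of bounded perturbations of $\nu I$, $\nu<1$, on the whole space (Theorems 3.1 and 3.2). Theorem 3.1 also covers, with smaller margins, mappings that are pseudo-contractive at infinity and self-mappings of bounded convex bodies. Theorem 3.3 gives an explicit method on the whole space in part of the new range.

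The proofs rest on a change of variables that turns the two inequalities defining $\mathcal P(k,L)$ into a two-sided Lipschitz estimate. It is an analogue of Minty's transformation [15], suggested by the circle geometry of scaled relative graphs [16]. The question then becomes one about surjectivity of near-isometries, a class of mappings studied by John [10].

We do not determine the numerical value of $\Lambda_*$, nor what happens at $\Lambda=\Lambda_*$. Convex sets with empty interior are not covered by our theorems.

## 2. Preliminaries

We write $P_C$ for the metric projection onto $C$ and $B(z,r)$ for a closed ball. The sequences $\{\alpha_n\},\{\beta_n\},\{\gamma_n\}\subset[0,1]$ always satisfy $\alpha_n+\beta_n+\gamma_n=1$ and

(C1) $\alpha_n\to0$;  (C2) $\sum_n\alpha_n=\infty$;  (C3) $0<\inf_n\beta_n\le\sup_n\beta_n<1$.

The first two lemmas are known.

**Lemma 2.1.** *Let $N:C\to C$ be nonexpansive and let $F=Fix(N)$.*

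(a) ([4]) *$F$ is closed and convex. It is nonempty if $C$ is bounded.*

(b) ([5]) *If $F\ne\emptyset$ and $u\in C$, then the solution of $w_s=su+(1-s)Nw_s$ converges strongly to $P_Fu$ as $s\to0+$.*

(c) ([19, Theorem 3.2] with $k=0$) *If $F\ne\emptyset$ and $f:C\to C$ is a contraction, then $w_{n+1}=\alpha_nf(w_n)+\beta_nw_n+\gamma_nNw_n$ converges strongly, for every $w_0\in C$, to the unique point $p=P_Ff(p)$.*

**Lemma 2.2.** ([18]) *Let $d_n\ge0$ satisfy $d_{n+1}\le(1-s_n)d_n+s_n\varepsilon_n$, where $s_n\in[0,1]$, $\sum_n s_n=\infty$ and $\varepsilon_n\to0$. Then $d_n\to0$.*

Now suppose that $\Lambda>1$, that is, $L>L_k$. The polynomial

$$k\lambda^2-\big((k-1)L^2+k+1\big)\lambda+kL^2$$

equals $L^2-1>0$ at $\lambda=1$, and equals $-(k-1)L(L-1)(L-L_k)<0$ at $\lambda=L$. So its roots $a,b$ satisfy

$$1<a<L<b,\qquad ab=L^2,\qquad a+b-2=\frac{k-1}{k}(L^2-1).\tag{2.1}$$

Put

$$\theta=\frac{a-1}{b-1},\qquad D=\frac{a}{\theta L}=\frac{L^2-a}{L(a-1)}.$$

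Since $a<L$, we have $D>1$ and $\theta D<1$. By (2.1),

$$D+\frac1D=\frac{a(b-1)^2+b(a-1)^2}{L(a-1)(b-1)}=\frac{(a+b)(L^2+1)-4L^2}{L(L^2-1)/k}=2\Lambda.\tag{2.2}$$

For a mapping $T$ and $\lambda>1$, define

$$E_\lambda=\frac{\lambda I-T}{\lambda-1}=I+\frac{I-T}{\lambda-1}.$$

Note that $E_b=\theta E_a+(1-\theta)I$.

**Lemma 2.3.** *Let $\Lambda>1$ and $T:C\to C$. Then $T\in\mathcal P(k,L)$ if and only if*

$$\|E_bx-E_by\|\le\|E_ax-E_ay\|\le D\|E_bx-E_by\|\quad\text{for all }x,y\in C.\tag{2.3}$$

*In that case, each $u\in C$ has a unique preimage $Gu\in C$ under $E_b$, and $U=E_aG:C\to H$ satisfies*

$$\|u-v\|\le\|Uu-Uv\|\le D\|u-v\|\quad\text{for all }u,v\in C,\tag{2.4}$$

$$u=\theta Uu+(1-\theta)Gu\quad\text{for all }u\in C.\tag{2.5}$$

*If moreover $C\subset U(C)$, then $N=U^{-1}|_C$ is a nonexpansive self-mapping of $C$ with $Fix(N)=Fix(T)$. It is given by $Nw=E_bx$, where $x\in C$ is the unique solution of $E_ax=w$.*

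**Proof.** Put $X=x-y$ and $Z=Tx-Ty$. Inequality (1.1) says that

$$Q:=(k-1)\|Z\|^2-2k\langle X,Z\rangle+(k+1)\|X\|^2\ge0.\tag{2.6}$$

Expanding and using (2.1), we get

$$\begin{aligned}
(b-1)^2\|aX-Z\|^2-(a-1)^2\|bX-Z\|^2&=\frac{(b-a)(L^2-1)}{k}\,Q,\\
a\|bX-Z\|^2-b\|aX-Z\|^2&=(b-a)\big(L^2\|X\|^2-\|Z\|^2\big).
\end{aligned}$$

So the left inequality in (2.3) is equivalent to (1.1). Since $\theta^2D^2=a/b$, the right one is equivalent to the Lipschitz condition.

The equation $E_bx=u$ is the fixed point equation of

$$\Pi_ux=\frac{Tx+(b-1)u}{b},\tag{2.7}$$

which is a contraction of $C$ with constant $L/b$. This defines $G$, and (2.4) and (2.5) follow.

The mapping $E_b$ is injective because $b>L$, and then $E_a$ is injective by (2.3). By (2.5), the conditions $Uu=u$, $Gu=u$ and $Tu=u$ are equivalent. The assertions about $N$ follow. ∎

The next lemma is the main tool. If the distortion is less than $2$, a single point missing from the range produces holes of every size. The auxiliary contraction in the proof is of the kind used by Goebel [9] to estimate minimal displacements.

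**Lemma 2.4.** *Let $U:C\to H$ satisfy (2.4) with $1\le D<2$. Put $Y=U(C)$ and let $0<\kappa<2-D$. If $v\notin Y$, then for every $r>0$ there is $v'\in B(v,r)$ with $\operatorname{dist}(v',Y)\ge\kappa r$.*

**Proof.** By (2.4), $Y$ is closed and $U^{-1}:Y\to C$ is nonexpansive. Kirszbraun's theorem [11], followed by $P_C$, extends $U^{-1}$ to a nonexpansive mapping $K:H\to C$. Then $R=UK$ is a $D$-Lipschitz retraction of $H$ onto $Y$.

Write $d=\operatorname{dist}(\cdot,Y)$, $q=1-\kappa$ and $\mu=1+q>D$. By the contraction principle there is $w\in H$ with $w=v-(Rw-v)/\mu$. Put $h=Rw-v$, so that $\|h\|\ge d(v)>0$. If $v+z\in Y$, then

$$\|h-z\|=\|Rw-R(v+z)\|\le\mu\|w-v-z\|=\|h+\mu z\|.$$

Squaring and dividing by $1+\mu$ gives $2\langle h,z\rangle\ge-q\|z\|^2$. Hence, for $0<s\le d(v)/q$ and $v^+=v-sh/\|h\|$,

$$\|v+z-v^+\|^2\ge s^2+\Big(1-\frac{sq}{\|h\|}\Big)\|z\|^2\ge s^2 .$$

Thus, for every $v\notin Y$ and every $s\in(0,d(v)/q]$, there is a point $v^+$ with $\|v^+-v\|=s$ and $d(v^+)\ge s$.

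Choose $n$ with $\kappa rq^n\le d(v)$, and put $s_i=\kappa rq^{n-i}$. Starting from $v_0=v$, we obtain $v_1,\dots,v_n$ with $\|v_i-v_{i-1}\|=s_i$ and $d(v_i)\ge s_i$. Then $d(v_n)\ge\kappa r$ and $\|v_n-v\|\le\kappa r/(1-q)=r$. ∎

Lipschitz mappings with positive minimal displacement are well known [13]. We need an example that also has a lower Lipschitz bound.

**Lemma 2.5.** *There is a mapping $V:\ell^2\to\ell^2$ such that $0\notin V(\ell^2)$, $\|Vx-x\|=12$ for all $x$, and*

$$\tfrac15\|x-y\|\le\|Vx-Vy\|\le13\|x-y\|\quad\text{for all }x,y.$$

**Proof.** Write $H=\ell^2$ as $\bigoplus_{n\ge0}H_n$, with each $H_n$ infinite-dimensional. Let $P_n$ be the projection onto $H_0\oplus\dots\oplus H_{n-1}$, with $P_0=0$, and put $\tau_n(x)=\|x-P_nx\|$.

The Gaussian kernel is positive definite [17]. So there are a Hilbert space $\mathcal F$ and a mapping $\phi:H\to\mathcal F$, whose range spans a dense subspace, such that

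$$\langle\phi x,\phi y\rangle=e^{-\|x-y\|^2/2}.$$

Let $\mathcal F_n$ be the closed span of $\phi(P_nH)$. These subspaces are separable and increasing, and their union is dense. The projection of $\phi x$ onto $\mathcal F_n$ is $e^{-\tau_n(x)^2/2}\phi(P_nx)$, as one checks by pairing with $\phi y$ for $y\in P_nH$.

Choose a linear isometry $J:\mathcal F\to H$ with $J\mathcal F_0\subset H_0$ and $J(\mathcal F_n\ominus\mathcal F_{n-1})\subset H_n$ for $n\ge1$. Put $\Xi=J\phi$ and $V=I+12\,\Xi$. Then $\|\Xi x\|=1$ and

$$\|P_{n+1}\Xi x\|=e^{-\tau_n(x)^2/2}.$$

Suppose that $\max\{\|x\|,\|y\|\}\ge3$. Let $n$ be the last index with $\max\{\tau_n(x),\tau_n(y)\}\ge3$, and name the points so that $\tau_n(x)\ge3$. Then $\|P_{n+1}\Xi x\|\le e^{-9/2}<1/90$ and $\tau_{n+1}(x-y)<6$. Therefore

$$|\langle x-y,\Xi x\rangle|\le\frac{\|x-y\|}{90}+6.\tag{2.8}$$

If $Vx=0$, then $x=-12\,\Xi x$, which contradicts (2.8) with $y=0$. So $0\notin V(H)$.

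Now let $r=\|x-y\|>0$. We have

$$\|\Xi x-\Xi y\|=\psi(r):=(2-2e^{-r^2/2})^{1/2}\le\min\{r,\sqrt2\},$$

which gives the upper bound. For the lower bound there are three cases.

- If $r\le6$, then $12\psi(r)\ge2r$, because $\psi(r)/r$ decreases and $\psi(6)\ge1$. So $\|Vx-Vy\|\ge r$.
- If $6\le r\le24$, then (2.8) gives $\langle Vx-Vy,\Xi x\rangle\ge12(1-e^{-18})-24/90-6>5>r/5$.
- If $r\ge24$, then $\|Vx-Vy\|\ge r-12\sqrt2\ge r/5$. ∎

If $V-I$ has bounded range, then the distance to the range of $V$ is a bounded function. So Lemma 2.4, applied to $V/m$, shows that $D_*\ge2$. Lemma 2.5 shows that $D_*\le65$. Hence

$$5/4\le\Lambda_*<33.\tag{2.9}$$

## 3. Main Results

### 3.1. Fixed points and an implicit method

For $T:C\to C$ in $\mathcal P(k,L)$ we consider three alternative hypotheses.

**(A)** $C=H$, the mapping $T-\nu I$ has bounded range for some $\nu<1$, and $\Lambda<\Lambda_*$.

**(B)** $C=H$, $\ \limsup_{\|x\|\to\infty}\langle Tx,x\rangle/\|x\|^2\le1$, and $\Lambda\le25/24$.

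**(C)** $B(z_0,r)\subset C\subset B(z_0,R)$ for some $z_0$ and $0<r\le R$, and $\Lambda\le1+(r/R)^4/180$.

The case $\nu=0$ of (A) is that of mappings with bounded range. The growth condition in (B) is what we mean by *pseudo-contractive at infinity*. Every Lipschitz pseudo-contraction of $H$ satisfies (B) for $k$ close to $1$.

If $\Lambda\le1$, we increase $L$ until $\Lambda$ is slightly larger than $1$. This preserves each hypothesis, so we may always use the numbers $a,b,\theta,D$ of Section 2.

**Algorithm 3.1.** *Let $f:C\to C$ be a contraction and let $w_0\in C$. Given $w_n$, find $x_n\in C$ and then $w_{n+1}$ from*

$$\begin{cases}x_n=(1-1/a)\,w_n+(1/a)\,Tx_n,\\ w_{n+1}=\alpha_nf(w_n)+\beta_nw_n+\gamma_nE_bx_n.\end{cases}\tag{3.1}$$

Since $a<L$, the contraction principle does not apply to the first equation. Its solvability is the main point of the following theorem.

**Theorem 3.1.** *Let $T:C\to C$ belong to $\mathcal P(k,L)$ and satisfy* (A), (B) *or* (C). *Then the following hold.*

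(i) *Algorithm 3.1 is well defined, and $Fix(T)$ is closed and convex.*

(ii) *$Fix(T)\ne\emptyset$ under* (A) *and under* (C). *The same holds under* (B) *if $\langle Tx,x\rangle\le\|x\|^2$ outside a bounded set.*

(iii) *If $Fix(T)\ne\emptyset$, then $\{w_n\}$ converges strongly to $p=P_{Fix(T)}f(p)$.*

(iv) *For $u\in C$ and $0<t<1-1/a$, the equation $x_t=tu+(1-t)Tx_t$ has a unique solution in $C$. If $Fix(T)\ne\emptyset$, then $x_t\to P_{Fix(T)}u$ strongly as $t\to0+$.*

**Proof.** Let $G$ and $U$ be as in Lemma 2.3. Put $Y=U(C)$ and $d=\operatorname{dist}(\cdot,Y)$. We first show that $C\subset Y$.

*Case* (A). By (2.2), $D<D_*$. Put $c_\lambda=(\lambda-\nu)/(\lambda-1)>0$. Then $E_\lambda-c_\lambda I$ has bounded range, and hence so does

$$\frac{c_b}{c_a}U-I=\Big(\frac{c_b}{c_a}E_a-E_b\Big)G.$$

By the definition of $D_*$, the mapping $U$ is onto.

*Case* (B). By (2.2), $D\le4/3$. Put $A=I-T$ and $\chi=(a-1)^{-1}-(b-1)^{-1}>0$. For $x=Gu$ we have

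$$Uu-u=\chi Ax,\qquad u=x+\frac{Ax}{b-1}.\tag{3.2}$$

So $\langle Uu-u,u\rangle\ge\chi\langle Ax,x\rangle$. Since $E_b$ is bi-Lipschitz, the growth condition gives

$$\langle Uu,u\rangle\ge(1-o(1))\|u\|^2\quad\text{as }\|u\|\to\infty.$$

Also $\|Uu\|\le(D+o(1))\|u\|$. Taking $u=w/D^2$, we obtain

$$\|U(w/D^2)-w\|^2\le\big(1-D^{-2}+o(1)\big)\|w\|^2\quad\text{as }\|w\|\to\infty.\tag{3.3}$$

Hence $\limsup_{\|w\|\to\infty}d(w)/\|w\|\le\sqrt7/4$. If $Y\ne H$, Lemma 2.4 would make this upper limit at least $2-D\ge2/3>\sqrt7/4$. So $Y=H$.

*Case* (C). We may take $z_0=0$. Since $\Lambda-1=(D-1)^2/(2D)$, we have $D\le10/9$, and then $D-1\le(r/R)^2/9$. Put $\kappa=0.88$. Then

$$R\sqrt{D^2-1}<r/2,\qquad 2\sqrt{1-D^{-2}}<\kappa<2-D.\tag{3.4}$$

For $e\in H$, let $\sigma=\sup_{u\in C}\langle e,u\rangle$. By (2.5), $\theta\langle e,Uu\rangle\ge\langle e,u\rangle-(1-\theta)\sigma$. So $\sup_{y\in Y}\langle e,y\rangle\ge\sigma$, and by separation $C\subset\overline{\operatorname{conv}}\,Y$.

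Consider a convex combination $\bar u=\sum_i\lambda_iu_i$ of points of $C$. Put $\bar y=\sum_i\lambda_iUu_i$ and

$$W=\sum_i\lambda_i\|u_i-\bar u\|^2=\frac12\sum_{i,j}\lambda_i\lambda_j\|u_i-u_j\|^2\le R^2.$$

By (2.4), the corresponding quantity for the points $Uu_i$ is at least $W$. Therefore

$$\|U\bar u-\bar y\|^2+W\le\sum_i\lambda_i\|U\bar u-Uu_i\|^2\le D^2W.$$

With (3.4), this gives $d<r/2$ on $C$. If some $v\in B(0,r/3)$ were outside $Y$, Lemma 2.4 with radius $2r/3$ would give a point of $C$ at which $d\ge2\kappa r/3>r/2$. Hence $B(0,r/3)\subset Y$.

Suppose now that some interior point $v_0$ of $C$ is outside $Y$. On the segment $[0,v_0]$, the distance to $H\setminus C$ has a positive lower bound. The distance to $H\setminus Y$ is continuous, positive at $0$ and zero at $v_0$. So the segment contains a point $z$ such that

$$\varrho:=\operatorname{dist}(z,H\setminus Y)>0,\qquad B(z,\varrho)\subset Y,\qquad B(z,2\varrho)\subset C.$$

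For small $s>0$, choose $v\notin Y$ with $\|v-z\|\le\varrho+s^2$, and let $y$ be its projection onto $B(z,\varrho)$. Lemma 2.4 gives $v'$ with $\|v'-y\|\le s+s^2$ and $d(v')\ge\kappa s$. Since $\|v'-z\|>\varrho=\|y-z\|$, the parallelogram law gives

$$\|2y-v'-z\|^2\le\varrho^2+2\|v'-y\|^2.$$

So there is $y'\in B(z,\varrho)$ with $\|2y-v'-y'\|=O(s^2)$. In particular $\|y'-y\|\le s+O(s^2)$.

Write $y=Uu$ and $y'=Uu'$. Since $B(y,\varrho)\subset C$, identity (2.5) shows that $B(u,\theta\varrho)\subset C$. Thus $2u-u'\in C$ for small $s$. Put $y''=U(2u-u')$. By the parallelogram law, (2.4) and $D^2<2$,

$$\begin{aligned}
\|y''+y'-2y\|^2&=2\|y'-y\|^2+2\|y''-y\|^2-\|y''-y'\|^2\\
&\le2\|y'-y\|^2-(4-2D^2)\|u'-u\|^2\\
&\le4(1-D^{-2})\|y'-y\|^2 .
\end{aligned}$$

Consequently

$$\kappa s\le\|y''-v'\|\le2\sqrt{1-D^{-2}}\,s+O(s^2),$$

which contradicts (3.4) for small $s$. So $Y$ contains the interior of $C$. As $Y$ is closed, $C\subset Y$.

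*Conclusion.* In all three cases Lemma 2.3 gives a nonexpansive $N:C\to C$ with $Fix(N)=Fix(T)$. The first equation of (3.1) is $E_ax_n=w_n$, and then $E_bx_n=Nw_n$. So (i), (iii), and (ii) under (C), follow from Lemma 2.1.

In the other cases of (ii), $\langle Ax,x\rangle\ge0$ outside a bounded set, and there $\|E_bx\|\le\|E_ax\|$. On that bounded set, $\|E_bx\|\le M_0$ for some $M_0>0$. So $N$ maps $B(0,M_0)$ into itself, and Lemma 2.1(a) applies.

For (iv), put $\lambda=1/(1-t)\in(1,a)$. The equation is $E_\lambda x=u$. We have

$$E_a=sE_\lambda+(1-s)E_b,\qquad s=\frac{\chi}{(\lambda-1)^{-1}-(b-1)^{-1}}\in(0,1).$$

Together with (2.3), this shows that $E_\lambda$ is injective. If $w_s=su+(1-s)Nw_s$ and $E_ax_t=w_s$, the same identity gives $E_\lambda x_t=u$. Moreover,

$$w_s-x_t=\frac{\lambda-1}{a-1}(u-x_t).$$

As $t\to0+$, we have $\lambda\to1$ and $s\to0$. So (iv) follows from Lemma 2.1(b). ∎

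The constant in (A) cannot be increased, for any value of $k$.

**Theorem 3.2.** *Let $k>1$ and $\Lambda(k,L)>\Lambda_*$. Then there is $T:\ell^2\to\ell^2$ in $\mathcal P(k,L)$ such that $T-\nu I$ has bounded range for some $\nu<1$, and $\inf_x\|x-Tx\|>0$.*

**Proof.** By (2.2), $D>D_*$. So there is a non-surjective $V:H\to H$, with $V-I$ of bounded range, such that

$$m\|x-y\|\le\|Vx-Vy\|\le mD_1\|x-y\|,\qquad D_1<D.$$

Letting $\|x-y\|\to\infty$ shows that $m\le1\le mD_1$. We may restrict $V$ to a separable closed invariant subspace containing a point that $V$ omits. This subspace is infinite-dimensional by Brouwer's theorem, so we may take $H=\ell^2$.

Put $c=D/(mD_1)\in(1,D]$ and $\varepsilon=D/D_1-1>0$. For $s\in[0,1]$, the mapping $V_s=cV-sI$ satisfies $\|V_sx-V_sy\|\ge\varepsilon\|x-y\|$. If $V_s$ is onto and $|s-s'|<\varepsilon$, then $V_{s'}$ is onto by the contraction principle. Since $V_0$ is not onto, neither is $V_1$. Its range is closed, so some point $w$ lies at positive distance from it. Then $U=cV-w$ satisfies (2.4), and $\inf_u\|Uu-u\|>0$.

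Because $\theta D<1$, the mapping $G=(I-\theta U)/(1-\theta)$ is a bijection of $H$. Define

$$T=bI-(b-1)G^{-1}.$$

Then $E_b=G^{-1}$, and $E_b=\theta E_a+(1-\theta)I$ gives $E_aG=U$. So (2.3) holds and $T\in\mathcal P(k,L)$. By (3.2), $\inf_x\|x-Tx\|>0$.

Finally, $G-gI$ has bounded range for $g=(1-\theta c)/(1-\theta)\in(0,1)$. Hence $T-\nu I$ has bounded range for $\nu=b-(b-1)/g<1$. ∎

In the language of operators we obtain a theorem of Browder–Minty type beyond $\rho\ell=1$.

**Corollary 3.1.** *Let $A:H\to H$ be $\ell$-Lipschitz and satisfy (1.3), where $\rho,\ell>0$. Then $A$ is onto in each of the following cases:*

(a) *$\langle Ax,x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$, and $\rho\ell<25/24$;*

(b) *$A-\mu I$ has bounded range for some $\mu>0$, and $\rho\ell<\Lambda_*$.*

*For $H=\ell^2$, the constant $\Lambda_*$ in* (b) *cannot be replaced by a larger one.*

**Proof.** For $y\in H$ and $s>0$, the mapping $Tx=x-s(Ax-y)$ belongs to $\mathcal P(1+2\rho/s,\,1+s\ell)$. The value of $\Lambda$ for this class tends to $\rho\ell$ as $s\to\infty$. Apply Theorem 3.1(ii) with $s$ large.

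For the last assertion, fix $\Lambda_1>\Lambda_*$. Let $k\to1+$, choose $L$ with $\Lambda(k,L)=\Lambda_1$, and take $T$ from Theorem 3.2. Then $A=I-T$ has no zero, and its constants satisfy $\rho\ell=(k-1)(L+1)/2\to\Lambda_1$. ∎

**Remark 3.1.** In (2.6) we have $Q\ge(k-1)(\|Z\|-\|X\|)(\|Z\|-L_k\|X\|)$. So (1.1) holds whenever $\|Tx-Ty\|\ge L_k\|x-y\|$. This gives two examples.

(a) *The condition at infinity cannot be dropped, even at $\Lambda=1$.* Let $S$ be the bilateral shift on $\ell^2(\mathbb Z)$, and let $Tx=L_kSx+e_0$. The only fixed point is $-\sum_{n\ge1}L_k^{-n}e_{-n}$. A method that starts at $0$ and forms linear combinations of earlier points and their images stays in the span of $\{e_n:n\ge0\}$. So it cannot converge to the fixed point, even weakly.

(b) *The range $\Lambda>1$ contains new mappings.* On a complex Hilbert space, regarded as a real one, let

$$Tx=L'e^{i\varphi(\log\|x\|)}x,\qquad L_k<L'<L,$$

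where $\varphi$ is smooth, equals $0$ near $-\infty$ and equals $\pi$ near $+\infty$. Both $T/L'$ and its inverse are $(1+\sup|\varphi'|)$-Lipschitz. So $T\in\mathcal P(k,L)$ if $\varphi$ varies slowly enough, and $T+L'I$ has bounded range. However, $T=L'I$ near $0$. Hence no choice of constants gives $\Lambda<1$ or $\rho\ell<1$ for this mapping.

### 3.2. An explicit method

We now replace the implicit step of (3.1) by finitely many evaluations of $T$. Assume (A) with $\Lambda\le53/45$, or assume (B). By increasing $L$ we arrange that $D=9/5$ in the first case and $D=4/3$ in the second. Put $\delta=0$ and $\delta=2/3$, respectively, and fix

$$c=\frac1{D^2-1},\qquad q=0.98,\qquad\tau=\frac1{2000},\qquad n_0=3\cdot10^5.$$

Fix also an integer $m$ with $(L/b)^m\le\tau$. These constants are chosen to keep the proof short and are not meant for practical computation. Recall the contraction $\Pi_u$ from (2.7).

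**Algorithm 3.2.** *Put $S_0w=(a-1)w/(a-\nu)$ in case* (A), *and $S_0w=\Pi_{w/D^2}^m\,0$ in case* (B). *Given $S_j$, define $S_{j+1}w$ as follows. Start from $x_0=S_jw$, and for $0\le i<n_0$ compute*

$$\begin{cases}
r_i=E_ax_i-w,\\
z_i=S_j(w-cr_i),\\
u_i=(1-\tau)E_bx_i+\tau E_bz_i,\\
x_{i+1}=\Pi_{u_i}^m\,x_i.
\end{cases}$$

*Let $S_{j+1}w$ be the first of $x_0,\dots,x_{n_0-1}$ for which $\|r_i\|$ is least.*

*For a contraction $f:H\to H$, a point $w_0\in H$ and integers $j_n\ge0$, put*

$$w_{n+1}=\alpha_nf(w_n)+\beta_nw_n+\gamma_nE_bS_{j_n}w_n.\tag{3.5}$$

**Theorem 3.3.** *Let $T:H\to H$ belong to $\mathcal P(k,L)$. Assume either* (A) *with $\Lambda\le53/45$, or* (B) *with $Fix(T)\ne\emptyset$. Then there is $M>0$ such that $\|E_aS_0w-w\|\le\delta\|w\|+M$ for all $w$, and the following hold.*

(i) *If $\alpha_n>0$ and $q^{j_n}/\alpha_n\to0$, then the sequence (3.5) converges strongly to $p=P_{Fix(T)}f(p)$.*

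(ii) *Let $R_0\ge M+\operatorname{dist}(0,Fix(T))$ and $0<\varepsilon\le R_0$. A point $w$ with $\|w-Tw\|\le\varepsilon$ can be computed with at most $K(R_0/\varepsilon)^\omega$ evaluations of $T$. Here $K$ depends only on $k$, and $\omega$ is an absolute constant.*

**Proof.** For $x^+=\Pi_ux$ we have

$$(b-1)(E_bx-u)=b(x-x^+),\qquad(b-1)(E_bx^+-u)=Tx-Tx^+.$$

So each application of $\Pi_u$ multiplies $\|E_bx-u\|$ by at most $L/b$, and

$$\|E_b\Pi_u^mx-u\|\le\tau\|E_bx-u\|.\tag{3.6}$$

In case (A), the mapping $E_aS_0-I$ has bounded range, which gives $M$. In case (B), the existence of $M$ follows from (2.3), (3.3) and (3.6), since $\sqrt7/4+\tau<2/3$.

By the proof of Theorem 3.1, $U$ is onto. Let $N=U^{-1}$. We claim that

$$\|E_bS_jw-Nw\|\le\|E_aS_jw-w\|\le q^j(\delta\|w\|+M)\quad\text{for all }j\ge0,\ w\in H.\tag{3.7}$$

The first inequality follows from (2.4). We prove the second by induction on $j$.

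Assume it for $j$, fix $w$, and put $\eta=q^j(\delta\|w\|+M)$. Suppose that $\|r_i\|>q\eta$ for all $i<n_0$. Put

$$e_i=E_bx_i-Nw,\qquad g_i=E_bx_i-E_bz_i,\qquad\xi_i=E_az_i-(w-cr_i).$$

By the induction hypothesis,

$$\|\xi_i\|\le\eta+c\delta\|r_i\|\le(q^{-1}+c\delta)\|r_i\|.$$

By (2.4),

$$\begin{gathered}
D^{-1}\|r_i\|\le\|e_i\|\le\|r_i\|,\qquad\|e_i-g_i\|\le\|cr_i-\xi_i\|,\\
D^{-1}\|(1+c)r_i-\xi_i\|\le\|g_i\|\le\|(1+c)r_i-\xi_i\|\le5\|r_i\|.
\end{gathered}$$

Since $1+c=D^2c$, the mixed terms cancel in the following estimate:

$$\begin{aligned}
2\langle g_i,e_i\rangle&=\|e_i\|^2+\|g_i\|^2-\|e_i-g_i\|^2\\
&\ge D^{-2}\|r_i\|^2+D^{-2}\|D^2cr_i-\xi_i\|^2-\|cr_i-\xi_i\|^2\\
&=(D^{-2}+c)\|r_i\|^2-(1-D^{-2})\|\xi_i\|^2\\
&\ge\big[D^{-2}+c-(1-D^{-2})(q^{-1}+c\delta)^2\big]\|r_i\|^2 .
\end{aligned}$$

The bracket exceeds $0.035$ in case (A) and $0.3$ in case (B).

By (3.6), $e_{i+1}=e_i-\tau\tilde g_i$ with $\|\tilde g_i-g_i\|\le\tau\|g_i\|$. Hence

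$$\|e_{i+1}\|^2\le\|e_i\|^2-\tau(0.035-36\tau)\|r_i\|^2\le\|e_i\|^2-\frac{\tau q^2\eta^2}{100}.$$

Since $\|e_0\|\le\eta$ and $n_0\tau q^2>100$, this gives $\|e_{n_0}\|^2<0$, which is impossible. So some $\|r_i\|$ is at most $q\eta$, and (3.7) holds for $j+1$.

(i) Let $\{\hat w_n\}$ be the sequence of Lemma 2.1(c) with $\hat w_0=w_0$. It converges strongly to $p$. Let $\alpha<1$ be a Lipschitz constant of $f$, and put $d_n=\|w_n-\hat w_n\|$. By (3.7),

$$d_{n+1}\le\big(1-(1-\alpha)\alpha_n\big)d_n+q^{j_n}\big(d_n+\|\hat w_n\|+M\big).$$

For large $n$, the right side is at most $\big(1-(1-\alpha)\alpha_n/2\big)d_n+o(\alpha_n)$. So $d_n\to0$ by Lemma 2.2.

(ii) Fix $n\ge1$, and let $j\ge0$ be the least integer with $q^j\le n^{-2}$. Starting from $v_0=\hat v_0=0$, put

$$v_{i+1}=\tfrac12(v_i+E_bS_jv_i),\qquad\hat v_{i+1}=\tfrac12(\hat v_i+N\hat v_i).$$

For $p_0=P_{Fix(T)}0$ we have

$$\|\hat v_{i+1}-p_0\|^2\le\|\hat v_i-p_0\|^2-\tfrac14\|\hat v_i-N\hat v_i\|^2,$$

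and $\|\hat v_i-N\hat v_i\|$ is nonincreasing. So $\|\hat v_i\|\le2R_0$ and $\|\hat v_n-N\hat v_n\|\le2R_0/\sqrt n$.

By (3.7), the numbers $d_i=\|v_i-\hat v_i\|$ satisfy $d_{i+1}\le d_i+n^{-2}(d_i+3R_0)$. Thus $d_n\le6R_0/n$, and

$$\|v_n-Nv_n\|\le14R_0/\sqrt n.$$

If $w=E_ax$, then $w-Nw=\chi(x-Tx)$ and $w-x=(x-Tx)/(a-1)$. Therefore

$$\|w-Tw\|\le\frac1\chi\Big(1+\frac{1+L}{a-1}\Big)\|w-Nw\|.$$

Since $D$ is fixed, the numbers $L,a,b,\chi,m$ depend only on $k$. So $w=v_n$ has residual at most $\varepsilon$ for some $n=O((R_0/\varepsilon)^2)$.

One call of $S_{j+1}$ uses $n_0+1$ calls of $S_j$ and $O(mn_0)$ further evaluations of $T$. So one call of $S_j$ costs $O(m(n_0+1)^j)$ evaluations. Finally, $j\le1+2\log n/\log(1/q)$, which gives the stated bound. ∎

Taking $f$ constant, we obtain the nearest fixed point.

**Corollary 3.2.** *Under the assumptions of Theorem 3.3(i), for all $u,w_0\in H$ the sequence*

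$$w_{n+1}=\alpha_nu+\beta_nw_n+\gamma_nE_bS_{j_n}w_n$$

*converges strongly to $P_{Fix(T)}u$.*
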